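# The Limits of the Escaping Sequence Method for Generalized Vector Quasi-variational-like Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existence theorems based on escaping sequences assume that the domain is a countable union of compact convex sets. We study how far this assumption can be relaxed under Border's form of the escape condition. For closed convex subsets and analytic linear subspaces of a separable Banach space, in the norm or the weak topology, the assumption is necessary, even for scalar variational inequalities. For finite-dimensional convex sets it can be deleted. For continuous scalar inequalities on separable convex subsets of a Banach space, fewer than $\mathfrak p$ compact convex pieces may be allowed, but not $\mathfrak p$ pieces, where $\mathfrak p$ is the pseudo-intersection number. Whether $\aleph_1$ pieces may be allowed in that setting is therefore independent of ZFC.

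**Key words:** generalized vector quasi-variational-like inequality, escaping sequence, maximal element, analytic set, pseudo-intersection number

**MR subject classification:** 49J40, 54C60, 03E17

## 1 Introduction

The theory of vector variational inequalities goes back to Giannessi [1]. On a noncompact domain, its existence theorems need a condition that keeps approximate solutions from leaving the domain. A common choice is a condition on escaping sequences, which originates in Border's maximal element theorem [2, Chapter 7] and was applied to variational inequalities in [3–5]. Gao and Feng [6] used it to solve generalized vector quasi-variational-like inequalities without monotonicity, on the union of an increasing sequence of compact convex sets. Border's form of the condition makes sense on any convex set, so one may ask which domains the method can reach.

The closest negative results known to us are the following. Frasca and Villani [7] found unsolvable variational inequalities on the ball of a Hilbert space. Lin and Sternfeld [8] showed that noncompact closed convex subsets of Banach spaces carry Lipschitz self-mappings without approximate fixed point sequences. For weak approximate fixed point sequences, the only obstruction in a Banach space is a copy of $\ell_1$ (see [9–10]). These results do not settle our question, because a counterexample must also satisfy the escape condition along every escaping sequence.

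In this paper, we construct such counterexamples (Theorem 4.1). We deduce that, among closed convex subsets and analytic linear subspaces of a separable Banach space, the method works exactly on the domains of [6] (Theorem 4.2). Outside these classes there is room for improvement. Every finite-dimensional convex set may be used, whether $\sigma$-compact or not (Theorem 3.1). For continuous scalar problems on separable sets in the norm topology, we find the exact bound on the number of compact convex pieces (Theorems 3.2 and 4.3). We do not classify all convex domains.

## 2 Preliminaries

All vector spaces are real, and $\mathbb N=\{1,2,\dots\}$. Let $X$ be a nonempty convex subset of a Hausdorff topological vector space $E$, and let $Z$ be locally convex. The space $L(E,Z)$ of continuous linear operators carries a $\sigma$-topology, as in [6]. The data of the problem are a mapping $\eta:X\times X\to E$ and mappings with nonempty values
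$$D:X\to2^X,\quad C:X\to2^Z,\quad T:X\to2^{L(E,Z)},\quad A:L(E,Z)\to2^{L(E,Z)},\quad H:X\times X\to2^Z.$$
Put
$$P(x)=\{y\in X:\langle As,\eta(y,x)\rangle+H(x,y)\subseteq-\operatorname{int}C(x)\text{ for all }s\in T(x)\}.$$
The generalized vector quasi-variational-like inequality problem (GVQVLIP) asks for $\bar x\in X$ with
$$\bar x\in D(\bar x),\qquad D(\bar x)\cap P(\bar x)=\emptyset.$$

**Definition 2.1** A GVQVLIP is *admissible* if the following hold.

(H1) $D$ has convex values, each $D^{-1}(y)=\{x:y\in D(x)\}$ is compactly open (it meets every compact subset of $X$ in a relatively open set), and $W=\{x:x\in D(x)\}$ is closed in $X$.

(H2) Each $C(x)$ is a closed pointed convex cone with nonempty interior, and $M(x)=Z\setminus(-\operatorname{int}C(x))$ is upper semicontinuous.

(H3) $T$ is upper semicontinuous with compact values, and so is $(s,x)\mapsto\langle As,\eta(y,x)\rangle+H(x,y)$ for each $y$.

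(H4) $\eta(\cdot,x)$ is affine, $\eta(x,x)=0$, and $\sum\alpha_iH(x,y_i)\not\subseteq-\operatorname{int}C(x)$ for every convex combination $x=\sum\alpha_iy_i$ of points of $X$.

By [6, Theorem 3.1], an admissible problem is solvable if $X$ is the union of an increasing sequence of nonempty compact convex sets $X_n$ and the following holds.

(A₁) If $x_n\in X_n$ and $\{x_n\}$ eventually leaves each $X_k$, then $D(x_m)\cap P(x_m)\cap X_m\ne\emptyset$ for some $m$.

On a general convex set we use Border's form of this condition, stated without reference to the sets $X_n$.

**Definition 2.2** A sequence $\{x_n\}$ in $X$ is *escaping* if each compact subset of $X$ contains $x_n$ for only finitely many $n$. The set $X$ has the *escape property* if every admissible GVQVLIP on $X$ that satisfies the following condition has a solution.

(B) For every escaping sequence $\{x_n\}$, some $y\in X$ belongs to $D(x_n)\cap P(x_n)$ for infinitely many $n$.

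Our counterexamples belong to a special case. Let $E$ be a Banach space, equipped with a topology $\tau$ that is either the norm or the weak topology. Call $\Phi:X\to E^*$ *regular* if it is $\tau$-to-norm continuous and $x\mapsto\langle\Phi x,x\rangle$ is $\tau$-continuous. For the norm topology this is ordinary continuity. The classical problem $\mathrm{VI}(\Phi)$ asks for $\bar x\in X$ with
$$\langle\Phi\bar x,y-\bar x\rangle\ge0,\qquad y\in X.$$
For regular $\Phi$, this is the admissible GVQVLIP with $Z=\mathbb R$, $C\equiv[0,\infty)$, $D\equiv X$, $T\equiv\{0\}$, $A$ the identity, $\eta(y,x)=y-x$ and $H(x,y)=\{\langle\Phi x,y-x\rangle\}$.

A continuous mapping into a normed space is called *tame* if every point has a neighborhood whose image lies in a finite-dimensional subspace. If $\Psi:(X,\tau)\to E^*$ is tame and $g:(X,\tau)\to(E,\tau)$ is continuous, then $x\mapsto\langle\Psi x,g(x)\rangle$ is continuous. In particular, tame mappings into $E^*$ are regular.

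**Lemma 2.1** [11] *Let $K$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $G:K\to2^K$ has convex values, open lower sections and no fixed point, then some value of $G$ is empty.*

The next lemma is the usual partition of unity argument (see [11–12]).

**Lemma 2.2** *Let $X$ be a paracompact Hausdorff space, and let $\Gamma(x)$, $x\in X$, be convex subsets of a normed space. Suppose that every point has a neighborhood $O$ with $\bigcap_{x\in O}\Gamma(x)\neq\emptyset$. Then there are a locally finite partition of unity $\{\beta_i\}$ and vectors $c_i$ such that $c_i\in\Gamma(x)$ whenever $\beta_i(x)>0$. Thus $\sum\beta_ic_i$ is a tame selection of $\Gamma$. If $X$ is Lindelöf, the index set may be taken to be $\mathbb N$.*

A subset of a separable Banach space is a regular Lindelöf space in both the norm and the weak topology. Hence it is paracompact in both.

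**Lemma 2.3** (Solecki [13]) *Let $\mathcal F$ be a family of closed subsets of a Polish space. If an analytic set cannot be covered by countably many members of $\mathcal F$, then it contains a $G_\delta$ set that cannot be so covered.*

Analytic sets in a Banach space are always understood with respect to the norm. They include all Borel sets.

**Definition 2.3** [14] The cardinal $\mathfrak p$ is the least size of a family of subsets of $\mathbb N$ such that all its finite intersections are infinite, but no infinite set is contained, up to finitely many elements, in each of its members.

One has $\aleph_1\le\mathfrak p\le2^{\aleph_0}$, and Martin's axiom implies $\mathfrak p=2^{\aleph_0}$ (see [14]).

We also need two lemmas that produce functionals which are small on prescribed vectors and negative somewhere on a prescribed set.

**Lemma 2.4** *Let $V$ be a bounded subset of a separable Banach space $E$ that is not totally bounded. Then there is a bounded tame curve $b:[1,\infty)\to E^*$ such that $b(t)\to0$ weak\* as $t\to\infty$ and $\inf_{v\in V}\langle b(t),v\rangle\le-2$ for all $t$.*

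*Proof.* Since $V$ is bounded but not totally bounded, there is $\rho>0$ such that every finite-dimensional subspace is at distance at least $\rho$ from some point of $V$. Let $\{d_j\}$ be dense in $E$. Recursively, put
$$F_j=\operatorname{span}\{d_1,\dots,d_j,v_1,\dots,v_{j-1}\}$$
and choose $v_j\in V$ with $\operatorname{dist}(v_j,F_j)\ge\rho$. Take $c_j\in E^*$ vanishing on $F_j$, with $\langle c_j,v_j\rangle=1$ and $\|c_j\|\le1/\rho$. Define
$$b_j=-4\big(c_j-\langle c_j,v_{j+1}\rangle c_{j+1}\big).$$
The sequence $\{b_j\}$ is bounded and $b_j$ vanishes on $F_j$, so $b_j\to0$ weak\*. Moreover,
$$\langle b_j,v_j\rangle=-4,\qquad\langle b_j,v_{j+1}\rangle=\langle b_{j+1},v_j\rangle=0.$$
Set $b(j+\theta)=(1-\theta)b_j+\theta b_{j+1}$ for $0\le\theta\le1$. Its values at $v_j$ and $v_{j+1}$ are $-4(1-\theta)$ and $-4\theta$, and one of these is at most $-2$. ∎

**Lemma 2.5** *Let $E$ be a separable Banach space with its norm or weak topology $\tau$, let $X\subseteq E$ be convex, and put $S=\operatorname{span}X$. Let $V\subseteq X$ be bounded and contained in no $\tau$-compact convex subset of $S$. Let $g_l:(X,\tau)\to(S,\tau)$ be continuous mappings such that every point has a neighborhood on which all but finitely many of them vanish. Then there is a tame $\Psi:(X,\tau)\to E^*$ with*
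$$|\langle\Psi x,g_l(x)\rangle|<1,\qquad\inf_{v\in V}\langle\Psi x,v\rangle<-1$$
*for all $x\in X$ and all $l$.*

*Proof.* Let $Q$ be the weak\* closure of $\operatorname{co}V$ in $E^{**}$.

Suppose first that there is $p\in Q\setminus S$. Consider the convex sets
$$\Gamma(x)=\{b\in E^*:p(b)=-2,\ |\langle b,g_l(x)\rangle|<1\text{ for all }l\}.$$
For $x_0\in X$, the vectors $g_l(x_0)$ span a finite-dimensional subspace that does not contain $p$. Hence some $b\in E^*$ vanishes on them and has $p(b)=-2$. This $b$ lies in $\Gamma(x)$ for all $x$ near $x_0$. Lemma 2.2 gives a tame selection $\Psi$, and $\inf_{v\in V}\langle\Psi x,v\rangle\le p(\Psi x)=-2$.

Suppose next that $Q\subseteq S$. Then $Q$ is the closed convex hull of $V$ in $E$, and it is weakly compact. By the hypothesis on $V$, $\tau$ is the norm topology and $Q$ is not norm compact. By Mazur's theorem, $V$ is not totally bounded. Take the curve $b$ of Lemma 2.4 and consider the intervals
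$$\Gamma(x)=\{t_0\ge1:|\langle b(t),g_l(x)\rangle|<1\text{ for all }t\ge t_0\text{ and all }l\}.$$
The curve is bounded and weak\* null. The $g_l$ are norm continuous, and locally only finitely many are nonzero. So every point has a neighborhood on which these intervals have a common element. Lemma 2.2 gives a continuous selection $t(x)$, and $\Psi x=b(t(x))$ is as required. ∎

## 3 Existence Results

In this section, we weaken the assumption on the domain in two directions.

**Theorem 3.1** *Let $X$ be a nonempty convex subset of a Hausdorff topological vector space. Suppose that $X$ is a countable union of sets, each of which is either compact and convex or contained in a finite-dimensional subspace. Then $X$ has the escape property. In particular, every nonempty convex subset of $\mathbb R^d$ has it.*

*Proof.* Consider an admissible problem satisfying (B). We begin with the reduction used in [6].

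The sets $P^{-1}(y)$ are open. Indeed, let $x_\alpha\to x$ with $y\notin P(x_\alpha)$. Choose $s_\alpha\in T(x_\alpha)$ and
$$z_\alpha\in\big(\langle As_\alpha,\eta(y,x_\alpha)\rangle+H(x_\alpha,y)\big)\cap M(x_\alpha).$$
By (H3), along a subnet $s_\alpha\to s\in T(x)$ and $z_\alpha\to z\in\langle As,\eta(y,x)\rangle+H(x,y)$. By (H2), $M$ has a closed graph, so $z\in M(x)$ and $y\notin P(x)$. It follows that $\operatorname{co}P$ also has open lower sections.

Next, $x\notin\operatorname{co}P(x)$. Otherwise write $x=\sum\alpha_iy_i$ with $y_i\in P(x)$, and fix $s\in T(x)$ and $a\in As$. For all $h_i\in H(x,y_i)$,
$$\sum\alpha_ih_i=\sum\alpha_i\big(\langle a,\eta(y_i,x)\rangle+h_i\big)\in-\operatorname{int}C(x),$$
contrary to (H4).

Let $G(x)=D(x)\cap\operatorname{co}P(x)$ for $x\in W$, and $G(x)=D(x)$ otherwise. Then $G$ has convex values and no fixed point, and $G(x)\supseteq D(x)\cap P(x)$. Its lower sections
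$$G^{-1}(y)=D^{-1}(y)\cap\big[(\operatorname{co}P)^{-1}(y)\cup(X\setminus W)\big]$$
are compactly open. Any point at which $G$ is empty is a solution.

Let $\mathcal K$ be the family of nonempty compact convex subsets of $X$, which is directed by inclusion. By Lemma 2.1, each $K\in\mathcal K$ contains a point $x_K$ with $G(x_K)\cap K=\emptyset$. Let $\mathcal U$ be an ultrafilter on $\mathcal K$ containing $\{K:K\supseteq K_0\}$ for every $K_0\in\mathcal K$. Call $Y\subseteq E$ *small* if
$$\{K:G(x_K)\cap Y=\emptyset\}\in\mathcal U.$$
Subsets and finite unions of small sets are small. So are all members of $\mathcal K$ and all singletons of $E$.

We claim that every affine subspace $F$ of finite dimension $d$ is a countable union of small sets. This is clear for $d=0$, and we argue by induction. Let $L$ be the set of points of $F$ that have no small neighborhood in $F$. Since $F$ is second countable, $F\setminus L$ is a countable union of small sets.

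Suppose that $L$ contains affinely independent points $a_0,\dots,a_d$, with barycenter $c$. Choose neighborhoods $O_j$ of $a_j$ in $F$ such that $c\in\operatorname{co}\{a_0',\dots,a_d'\}$ whenever $a_j'\in O_j$. No $O_j$ is small, so the set of those $K$ for which $G(x_K)$ meets every $O_j$ belongs to $\mathcal U$. For these $K$, convexity gives $c\in G(x_K)$. This contradicts the smallness of $\{c\}$. Hence $L$ lies in an affine subspace of dimension $d-1$, and the claim follows.

Consequently $X$ is the union of an increasing sequence of small sets $Y_n$. Choose $x_n\in X$ with $G(x_n)\cap Y_n=\emptyset$. Each $y\in X$ then belongs to $G(x_n)$ for only finitely many $n$. By (B), $\{x_n\}$ is not escaping, so a subsequence lies in a compact set $Q\subseteq X$ and has a cluster point $\bar x\in Q$. If $y\in G(\bar x)$, then $G^{-1}(y)\cap Q$ is a neighborhood of $\bar x$ in $Q$ and contains $x_n$ for infinitely many $n$, which is impossible. Thus $G(\bar x)=\emptyset$. ∎

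**Remark 3.1** When all the pieces are compact and convex, this is the known argument of [2, 6]. The new case is that of arbitrary finite-dimensional pieces. For example, a closed disc with a countable dense subset of its boundary removed is a convex $G_\delta$ set with the escape property, although by Baire's theorem it is not $\sigma$-compact. The claim about small sets is related to the infinite $(p,q)$-theorem for compact convex sets in [15].

**Theorem 3.2** *Let $X$ be a nonempty separable convex subset of a Banach space $E$, with the norm topology. Suppose that $X$ is a union of fewer than $\mathfrak p$ compact convex sets. Then $\mathrm{VI}(\Phi)$ has a solution for every continuous $\Phi:X\to E^*$ satisfying* (B).

*Proof.* Suppose that there is no solution. By Lemma 2.2, there is a continuous $f:X\to X$ with $\langle\Phi x,f(x)-x\rangle<0$ for all $x$. For a nonempty compact convex $K\subseteq X$, consider the relatively open set
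$$O_K=\Big\{u\in X:\min_{y\in K}\langle\Phi u,y-u\rangle>0\Big\}.$$

We first show that $O_K\ne\emptyset$. By compactness, there is $\varepsilon\in(0,1]$ such that $h(x)=x+\varepsilon(f(x)-x)$ satisfies $\langle\Phi(h(x)),f(x)-x\rangle<0$ on $K$. Apply Lemma 2.1 to $x\mapsto\{y\in K:\langle\Phi(h(x)),y-x\rangle<0\}$, and let $x\in K$ be a point where this mapping is empty. For $u=h(x)$ and $y\in K$,
$$\langle\Phi u,y-u\rangle=\langle\Phi u,y-x\rangle-\varepsilon\langle\Phi u,f(x)-x\rangle>0.$$
Hence $u\in O_K$.

Since there is no solution, the convex set $X$ is not a singleton, and so it has no isolated point. A countable dense set $\Delta\subseteq X$ therefore meets every $O_K$ in an infinite set. Let $\{K_\gamma\}$ be the given family of pieces. Each finite intersection of the sets $\Delta\cap O_{K_\gamma}$ contains $\Delta\cap O_K$, where $K$ is the convex hull of the pieces involved, and so is infinite. By the definition of $\mathfrak p$, there is a sequence $\{x_n\}$ in $\Delta$ that lies eventually in each $O_{K_\gamma}$.

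Thus, for each $y\in X$, we have $\langle\Phi x_n,y-x_n\rangle>0$ for all large $n$. By (B), $\{x_n\}$ is not escaping, so a subsequence converges in $X$. Its limit is a solution, a contradiction. ∎

## 4 Nonexistence Results

In this section, we show where the method fails. The main construction gives an operator for which no sequence at all solves the inequality asymptotically.

**Theorem 4.1** *Let $E$ be a separable Banach space with its norm or weak topology $\tau$, and let $X\subseteq E$ be convex and analytic. Suppose that $S=\operatorname{span}X$ is not a countable union of $\tau$-compact convex sets. Then there is a regular $\Phi:X\to E^*$ such that, for every sequence $\{x_n\}$ in $X$, some $y\in X$ satisfies*
$$\langle\Phi x_n,y-x_n\rangle<-1\quad\text{for infinitely many }n.\tag{4.1}$$
*In particular, $\mathrm{VI}(\Phi)$ satisfies* (B) *and has no solution.*

*Proof.* We shall cover $X$ by countably many sets $\Omega_i$, on each of which one fixed point $y_i$ gives the inequality in (4.1). For sequences that visit each $\Omega_i$ only finitely often, the point $y$ will come from Baire's theorem.

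*Step 1. A Baire space of test points.* The set $X$ cannot be covered by countably many $\tau$-compact convex sets $K_n\subseteq S$. Otherwise $S$ would be the union of the $\tau$-compact convex sets $n\operatorname{co}\bigcup_{j\le n}(K_j\cup(-K_j))$.

All $\tau$-compact sets are norm closed, so Lemma 2.3 gives a norm $G_\delta$ subset of $X$ that cannot be so covered. Remove from it the union of all its relatively norm open subsets that can be so covered. By separability, the removed part can itself be so covered. The remainder is therefore nonempty, and none of its nonempty relatively open subsets can be so covered. Intersect the remainder with an open ball that meets it.

We obtain a nonempty bounded set $Y\subseteq X$ that is Polish in the norm topology. Let $V_1,V_2,\dots$ be a base of nonempty open sets of this Polish space, and put $r=\sup_{y\in Y}\|y\|$. Lemma 2.5 applies to $V=Y$ and to each $V=V_k$. In Steps 2 and 3, continuity on $X$ refers to $\tau$.

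*Step 2. The initial operator.* Apply Lemma 2.5 to $V=Y$ and the single mapping $g(x)=3x$, and put $\Phi_0=3\Psi$. Then
$$\inf_{y\in Y}\langle\Phi_0x,y-x\rangle<-2,\qquad x\in X.$$
Lemma 2.2 gives a locally finite partition of unity $\{\beta_i\}_{i\in\mathbb N}$ and points $y_i\in X$ such that
$$\langle\Phi_0x,y_i-x\rangle<-2\quad\text{whenever }\beta_i(x)>0.\tag{4.2}$$
Since $\sum\beta_i=1=\sum2^{-i}$, the sets $\Omega_i=\{x:\beta_i(x)\ge2^{-i}\}$ cover $X$.

*Step 3. Successive corrections.* We construct tame mappings $\Phi_k:X\to E^*$ and $f_k:X\to\operatorname{co}V_k$ for $k\ge1$. Suppose that $\Phi_{k-1}$ and $f_1,\dots,f_{k-1}$ are given. The function
$$\lambda(x)=3+r\|\Phi_{k-1}x\|+|\langle\Phi_{k-1}x,x\rangle|$$
is continuous. Apply Lemma 2.5 to $V_k$ and the mappings
$$\lambda(x)x,\qquad2^k\lambda(x)(f_l(x)-x)\quad(1\le l<k),\qquad2^{k+i}\lambda(x)\beta_i(x)(y_i-x)\quad(i\in\mathbb N).$$
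With the resulting $\Psi$, put $\Phi_k=\Phi_{k-1}+\lambda\Psi$. Then
$$|\langle\Phi_kx-\Phi_{k-1}x,f_l(x)-x\rangle|<2^{-k},\qquad x\in X,\ 1\le l<k,\tag{4.3}$$
$$|\langle\Phi_kx-\Phi_{k-1}x,y_i-x\rangle|<2^{-k},\qquad x\in\Omega_i.\tag{4.4}$$
For each $x$ there is $v\in V_k$ with $\langle\Psi x,v\rangle<-1$, and for this $v$,
$$\langle\Phi_kx,v-x\rangle<(\lambda(x)-3)-\lambda(x)+1=-2.$$
By Lemma 2.2, there is a tame $f_k:X\to\operatorname{co}V_k$ with
$$\langle\Phi_kx,f_k(x)-x\rangle<-2,\qquad x\in X.\tag{4.5}$$
This completes the recursion.

Extend the family to real indices by $\Phi_{k+\theta}=(1-\theta)\Phi_k+\theta\Phi_{k+1}$ for $k\ge0$ and $0\le\theta\le1$. Since $\sum_{k\ge1}2^{-k}=1$, (4.2)–(4.5) give
$$\langle\Phi_tx,y_i-x\rangle<-1,\qquad x\in\Omega_i,\ t\ge0,\tag{4.6}$$
$$\langle\Phi_tx,f_k(x)-x\rangle<-1,\qquad x\in X,\ t\ge k\ge1.\tag{4.7}$$
Define
$$\nu(x)=\sum_i4^i\beta_i(x),\qquad\Phi x=\Phi_{\nu(x)}x.$$
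The function $\nu$ is continuous, and $\Phi=\sum_{k\ge0}\max\{0,1-|\nu-k|\}\,\Phi_k$ is a locally finite sum. Hence $\Phi$ is tame, and therefore regular.

*Step 4. Verification of* (4.1). Let $\{x_n\}$ be a sequence in $X$, and choose $i_n$ with $x_n\in\Omega_{i_n}$. If some value $i$ occurs infinitely often among the $i_n$, then $y=y_i$ satisfies (4.1), by (4.6).

Otherwise $i_n\to\infty$, and so $\nu(x_n)\ge2^{i_n}\to\infty$. The sets
$$O_n=\{y\in Y:\langle\Phi x_n,y-x_n\rangle<-1\}$$
are norm open in $Y$. Since $f_k(x_n)$ is a convex combination of points of $V_k$, (4.7) shows that $O_n$ meets $V_k$ whenever $\nu(x_n)\ge k$. Thus $\bigcup_{n\ge m}O_n$ is open and dense in $Y$ for every $m$. By Baire's theorem, some $y\in Y$ belongs to $O_n$ for infinitely many $n$, which is (4.1).

Condition (B) follows at once. Applying (4.1) to constant sequences shows that there is no solution. ∎

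**Remark 4.1** The example also satisfies (A₁) relative to *every* increasing sequence of sets $X_n$ with union $X$, because the point $y$ in (4.1) lies in $X_m$ for all large $m$. With $H(x,y)=\{\langle\Phi x,y-x\rangle+1\}$ and $R(x,y)=\{\langle\Phi x,y-x\rangle\}$, it gives in the same way an unsolvable problem satisfying conditions (i)–(iii) of [6, Theorem 3.2]. So it limits both theorems of [6].

**Remark 4.2** The two cases in Step 4 are modelled on von Neumann's set $\{e_m+me_n:m<n\}\subset\ell_2$, which has $0$ in its weak closure but contains no weakly null sequence. Dividing $\Phi x$ by $1+\|\Phi x\|$ gives a bounded regular operator that still satisfies (B) and has no solution.

**Theorem 4.2** *Let $E$ be a separable Banach space with its norm or weak topology $\tau$. Let $X$ be a nonempty closed convex subset or an analytic linear subspace of $E$. The following are equivalent:*

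(i) *$X$ is the union of an increasing sequence of $\tau$-compact convex sets;*

(ii) *$(X,\tau)$ has the escape property;*

(iii) *$\mathrm{VI}(\Phi)$ has a solution for every regular $\Phi:X\to E^*$ satisfying* (B).

*If $X$ is closed and $\tau$ is the norm topology, then $E$ need not be separable.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate.

Let $E$ be separable and assume (iii). By Theorem 4.1, $\operatorname{span}X=\bigcup K_n$ with each $K_n$ $\tau$-compact and convex. Either $X=\operatorname{span}X$ or $X$ is $\tau$-closed. In both cases the sets $X\cap K_n$ are $\tau$-compact and convex, and the convex hulls of their finite unions give (i).

Now let $X$ be a closed convex subset of an arbitrary Banach space with the norm topology, and suppose that (i) fails. The intersection of $X$ with some closed ball is then noncompact. So $X$ contains a separable, bounded, closed, convex, noncompact set $X_0$. This set is not $\sigma$-compact: otherwise, by Baire's theorem, a compact subset would contain a nonempty relatively open subset of $X_0$, and hence a homothetic copy of $X_0$.

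Let $E_0$ be the closed linear span of $X_0$. Since $X_0$ is closed, $\operatorname{span}X_0$ is not $\sigma$-compact either. Theorem 4.1 gives a continuous $\Theta:X_0\to E_0^*$ with property (4.1). Let $\pi:X\to X_0$ be a continuous retraction, which exists by Dugundji's extension theorem [16]. Consider the convex sets
$$\Gamma(x)=\Big\{b\in E^*:\sup_{y\in X_0}\big[\langle b,y-x\rangle-\langle\Theta(\pi x),y-\pi x\rangle\big]<\tfrac12\Big\}.$$
If $x\in X_0$, then $\Gamma(x)$ contains any extension of $\Theta x$ to an element of $E^*$. If $x\notin X_0$, it contains a large multiple of a functional that strictly separates $x$ from $X_0$. For fixed $b$, the supremum is continuous in $x$, because $X_0$ is bounded. Lemma 2.2 gives a continuous selection $\Phi$ of $\Gamma$. Applying (4.1) for $\Theta$ to the sequences $\{\pi x_n\}$ shows that $2\Phi$ has property (4.1) on $X$. Hence (iii) fails. ∎

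**Remark 4.3** Take $X=E$ and apply Baire's theorem to (i). A Banach space has the escape property in its norm topology exactly when it is finite-dimensional. A separable Banach space has it in its weak topology exactly when it is reflexive. By Remark 3.1, Theorem 4.2 does not extend to all analytic convex sets.

The last theorem shows that the bound in Theorem 3.2 is exact.

**Theorem 4.3** *There are a linear subspace $X$ of $\ell_2$, with the norm topology, and a monotone $1$-Lipschitz mapping $\Phi:X\to\ell_2$ such that $\mathrm{VI}(\Phi)$ satisfies* (B) *and has no solution. The subspace can be chosen to be a union of $\mathfrak p$ finite-dimensional compact convex sets. Alternatively, it can be chosen to be $\sigma$-compact.*

*Proof.* Let $\mathcal I$ be a family of subsets of $\mathbb N$ such that

(a) no finitely many members of $\mathcal I$ cover $\mathbb N$;

(b) $\mathcal I$ contains all singletons, and every infinite subset of $\mathbb N$ has infinite intersection with some member of $\mathcal I$.

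Write $x(j)$ for the coordinates of $x\in\ell_2$, and define
$$u_I=\sum_{j\in I}2^{-j}e_j,\qquad X=\operatorname{span}\{u_I:I\in\mathcal I\},$$
$$t_j(x)=\max\{4^{-j}-x(j),0\},\qquad\Phi x=-\sum_jt_j(x)e_j.$$
The $j$th coordinate of $\Phi x$ is a nondecreasing $1$-Lipschitz function of $x(j)$. So $\Phi$ is monotone and $1$-Lipschitz.

By (a), each $x\in X$ has a zero coordinate. Hence $\mu(x)=\max_j2^{-j}t_j(x)$ is positive; let it be attained at $j(x)$. Note that $x(j)<4^{-j}$ whenever $t_j(x)>0$. Therefore, if $j(x)\in I$,
$$\langle\Phi x,u_I-x\rangle=-\sum_{j\in I}2^{-j}t_j(x)+\sum_jt_j(x)x(j)<-\mu(x)+\sum_j4^{-j}t_j(x)\le-\mu(x)+\mu(x)\sum_j2^{-j}=0.$$
Given any sequence $\{x_n\}$ in $X$, (b) provides $I\in\mathcal I$ that contains $j(x_n)$ for infinitely many $n$. For these $n$ we have $\langle\Phi x_n,u_I-x_n\rangle<0$. Thus (B) holds, and there is no solution.

It remains to choose $\mathcal I$. First take a family of size $\mathfrak p$ as in Definition 2.3, and let $\mathcal I$ consist of the complements of its members and all singletons. Then (a) and (b) hold, and $X$ is the union of the $\mathfrak p$ sets $n\operatorname{co}\{\pm u_{I_1},\dots,\pm u_{I_n}\}$ with $n\in\mathbb N$ and $I_1,\dots,I_n\in\mathcal I$.

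Next take $\mathcal I=\{I:\sum_{j\in I}1/j\le1\}$. Then (a) holds because the harmonic series diverges, and (b) is clear. This family is closed in $\{0,1\}^{\mathbb N}$, and $I\mapsto u_I$ is continuous. So $X$ is the increasing union of the compact sets
$$X_n=\Big\{\sum_{i=1}^na_iu_{I_i}:|a_i|\le n,\ I_i\in\mathcal I\Big\}.\qquad∎$$

**Remark 4.4** As in Remark 4.1, the $\sigma$-compact example satisfies (A₁) relative to $\{X_n\}$. Hence the convexity of the sets $X_n$ cannot be dropped from [6, Theorem 3.1], even for a monotone Lipschitz operator on a linear space. The maximal element theorem is quoted in [6, Lemma 2.4] without this convexity, and the example shows that it must be included there. The theorems of [6] do assume it.

**Remark 4.5** By Theorems 3.2 and 4.3, the statement of Theorem 3.2 with "at most $\aleph_1$" in place of "fewer than $\mathfrak p$" is equivalent to $\mathfrak p>\aleph_1$. It is false under the continuum hypothesis and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$. The role of $\mathfrak p$ here parallels its role in the theory of $\gamma$-sets [17].

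Without separability, $\aleph_1$ pieces are already too many in ZFC. Take $X=\operatorname{co}\{e_\gamma:\gamma<\omega_1\}\subset\ell_2(\omega_1)$ and $\Phi x=x$. For any sequence $\{x_n\}$ in $X$, choose $\gamma$ outside all the supports. Then $\langle\Phi x_n,e_\gamma-x_n\rangle=-\|x_n\|^2<0$ for every $n$.

## References

[1] Giannessi F. Theorems of alternative, quadratic programs and complementarity problems. In: Cottle R W, Giannessi F, Lions J L. Variational Inequalities and Complementarity Problems. Chichester: Wiley, 1980.

[2] Border K C. Fixed Point Theorems with Applications to Economics and Game Theory. Cambridge: Cambridge University Press, 1985.

[3] Yuan G X Z, Isac G, Tan K K, Yu J. The study of minimax inequalities, abstract economics and applications to variational inequalities and Nash equilibria. *Acta Appl. Math.*, 1998, **54**: 135–166.

[4] Chowdhury M S R, Tarafdar E. Generalized bi-quasi-variational inequalities for quasi-semi-monotone and bi-quasi-semi-monotone operators with applications in non-compact settings and minimization problems. *J. Inequal. Appl.*, 2000, **5**: 63–89.

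[5] Peng J W, Rong W D. Generalized vector quasi-variational-like inequalities without monotonicity and compactness. *J. Math. Res. Exposition*, 2005, **25**: 415–422.

[6] Gao D P, Feng S Q. Existence of solutions to generalized vector quasi-variational-like inequalities with set-valued mappings. *Commun. Math. Res.*, 2014, **30**(1): 90–96.

[7] Frasca M, Villani A. A property of infinite-dimensional Hilbert spaces. *J. Math. Anal. Appl.*, 1989, **139**: 352–361.

[8] Lin P K, Sternfeld Y. Convex sets with the Lipschitz fixed point property are compact. *Proc. Amer. Math. Soc.*, 1985, **93**: 633–639.

[9] Kalenda O F K. Spaces not containing $\ell_1$ have weak approximate fixed point property. *J. Math. Anal. Appl.*, 2011, **373**: 134–137.

[10] Barroso C S, Kalenda O F K, Lin P K. On the approximate fixed point property in abstract spaces. *Math. Z.*, 2012, **271**: 1271–1285.

[11] Browder F E. The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.*, 1968, **177**: 283–301.

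[12] Yannelis N C, Prabhakar N D. Existence of maximal elements and equilibria in linear topological spaces. *J. Math. Econom.*, 1983, **12**: 233–245.

[13] Solecki S. Covering analytic sets by families of closed sets. *J. Symbolic Logic*, 1994, **59**: 1022–1031.

[14] Blass A. Combinatorial cardinal characteristics of the continuum. In: Foreman M, Kanamori A. Handbook of Set Theory. Dordrecht: Springer, 2010.

[15] Jung A, Pálvölgyi D. A note on infinite versions of $(p,q)$-theorems. arXiv:2412.04066, 2024.

[16] Dugundji J. An extension of Tietze's theorem. *Pacific J. Math.*, 1951, **1**: 353–367.

[17] Galvin F, Miller A W. $\gamma$-sets and other singular sets of real numbers. *Topology Appl.*, 1984, **17**: 145–155.
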